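# A Short Proof of Convergence for Reinforcement Learning with Foregone Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Funai (2019), which concerns Erev–Roth learners who also observe the payoffs of their unchosen actions. The theorem says that the choice probabilities converge almost surely if the map of normalised expected payoffs contracts towards some profile in the maximum norm. We observe that, up to a vanishing error, each choice probability is a weighted average of the past values of this map. The upper limit $L$ of the distance from the profile therefore satisfies $L\le\beta L$, where $\beta<1$ is the contraction constant. The only probabilistic tool is the strong law of large numbers for bounded martingale differences, which we prove in a few lines. No stochastic approximation theory or martingale convergence theorem is used.

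**Keywords:** Reinforcement learning; foregone payoffs; normal form games; urn models; strong law of large numbers

## 1 Introduction

In this paper, we revisit the convergence of the reinforcement learning of Erev and Roth (1998) when players see what their unchosen actions would have paid. Funai (2019, Theorem 1) shows that the process converges almost surely under a contraction condition. We prove this theorem, with no additional assumption, from the elementary properties of conditional expectation.[^1]

The situation is as follows. Players repeat a finite game with positive payoffs. Each of them keeps a running total for every action and randomises in proportion to these totals. After each period, the chosen action is credited with its payoff, and every other action with a discounted version of the payoff it would have earned. Let $G(p)$ list each action's share of its player's expected credit when the mixed action profile is $p$. The condition is that $G$ multiplies the distance from some profile $p^*$ by at most a constant $\beta<1$.

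Our proof works with the running totals themselves. Suppose that we take the total credit which a player actually receives in a period and split it among the actions in the proportions given by $G$. This changes each action's credit by a bounded amount with conditional mean zero, so the law of large numbers makes the change negligible in the long run. The current mixed action is thus asymptotically an average of past values of $G$. If play eventually stays within distance $r$ of $p^*$, those values eventually stay within $\beta r$, and in the limit so does their average.

Funai (2019) obtains the theorem by extending the asynchronous stochastic approximation theorem of Tsitsiklis (1994). Other approaches to noisy contractions are available. For Q-learning, Regehr and Ayoub (2021) give an elementary proof which takes a Robbins–Monro theorem as given, and Belomestny et al. (2026) use the martingale convergence theorem. Chandak (2026) bounds the error through an averaged noise sequence, and Chen and Maguluri (2026) through a smooth Lyapunov function. For interacting urns, Pires and Rosales (2022) combine a contraction estimate with the ODE method. All of these start from a recursion with step sizes, which the proof below does not need. We know of no earlier proof of Funai's theorem that avoids stochastic approximation.

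The closest precedent for our argument is Ornstein's proof, reported in Freedman (1965), that the fraction of each colour in Friedman's urn tends to $\frac12$. Ornstein uses a strong law to turn one asymptotic bound on that fraction into a better one, and we borrow this idea. Tsitsiklis (1994) also improves bounds successively. In Friedman's urn, the number of balls added in each period is constant and the expected addition is linear in the current fractions. In a game, the total credit is random and correlated with its division, the players interact, and $G$ is nonlinear. What we add is the splitting of the realised total described above, after which these features need no separate treatment.

[^1]: Statement numbers and comparisons refer to the manuscript of February 27, 2019. We have not consulted the later journal version.

## 2 Model

We use the model of Funai (2019). There are finitely many players $i\in\{1,\dots,N\}$. Player $i$ has a finite action set $S_i$, a strictly positive payoff function $\pi_i$ on $S:=\times_j S_j$, and a distortion factor $\delta_i\in(0,1]$. Let $\Delta$ be the set of mixed action profiles. For $x\in\Delta$, write
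$$
\pi_i(s_i,x_{-i}):=\sum_{s_{-i}}\pi_i(s_i,s_{-i})\prod_{j\ne i}x_{j,s_j}.
$$

At the start of period $n=0,1,2,\dots$, action $s_i$ carries a weight $w_{n,i,s_i}$. The initial weights are positive and may be random. The *reinforcement learning process* $p_n\in\Delta$ is given by
$$
p_{n,i,s_i}:=\frac{w_{n,i,s_i}}{\sum_{t_i}w_{n,i,t_i}}.
$$
Let $\mathcal F_n$ be the $\sigma$-field generated by the initial weights and the choices made before period $n$. Conditionally on $\mathcal F_n$, the players draw their actions $a_{n,i}$ independently, and $a_{n,i}=s_i$ has probability $p_{n,i,s_i}$. The weights then become
$$
w_{n+1,i,s_i}=w_{n,i,s_i}+\pi_{n,i,s_i},
\qquad
\pi_{n,i,s_i}:=\big(\mathbf 1_{\{a_{n,i}=s_i\}}+\delta_i\mathbf 1_{\{a_{n,i}\ne s_i\}}\big)\,\pi_i(s_i,a_{n,-i}).
$$

The two factors in $\pi_{n,i,s_i}$ are conditionally independent, since the first depends only on player $i$'s draw and the second only on the other draws. Hence
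$$
\mathbb E[\pi_{n,i,s_i}\mid\mathcal F_n]=F_{i,s_i}(p_n),
\qquad\text{where}\quad
F_{i,s_i}(x):=\big(x_{i,s_i}+\delta_i(1-x_{i,s_i})\big)\,\pi_i(s_i,x_{-i})>0.
\tag{1}
$$

## 3 Convergence Results

### 3.1 Main results

Define $G:\Delta\to\Delta$ by
$$
G_{i,s_i}(x):=\frac{F_{i,s_i}(x)}{\sum_{t_i}F_{i,t_i}(x)},
$$
and write $\|x\|_\infty:=\max_{i,s_i}|x_{i,s_i}|$.

**Theorem 1** (Funai, 2019). *Suppose that $p^*\in\Delta$ and $\beta\in[0,1)$ satisfy*
$$
\|G(p)-p^*\|_\infty\le\beta\,\|p-p^*\|_\infty\qquad\text{for all }p\in\Delta.
\tag{2}
$$
*Then $p_n\to p^*$ almost surely.*

*Proof.* See Appendix A. □

Condition (2) is used only once in the proof, to bound the terms of an average. As a by-product, the uniform constant $\beta$ can be dropped.

**Corollary 1.** *Suppose that $G(p^*)=p^*$ and that $\|G(p)-p^*\|_\infty<\|p-p^*\|_\infty$ for all $p\in\Delta\setminus\{p^*\}$. Then $p_n\to p^*$ almost surely.*

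*Proof.* Even without (2), inequality (5) of Appendix A holds with $\sup_{m\ge k}\|G(p_m)-p^*\|_\infty$ in place of $\beta e_k$. Taking the same limits as there, we obtain almost surely
$$
L:=\limsup_n\|p_n-p^*\|_\infty\le\limsup_n\|G(p_n)-p^*\|_\infty .
$$
As $\Delta$ is compact, there is a subsequence which attains the upper limit on the right and along which $p_n$ tends to some $q\in\Delta$. Since $G$ is continuous, $\|q-p^*\|_\infty\le L\le\|G(q)-p^*\|_\infty$. This forces $q=p^*$, and then $L=0$. □

### 3.2 Comparison with the stochastic approximation proof

The proof in Funai (2019, Appendices A and B) has four stages.

1. The update of $p_n$ is rewritten in terms of a predictable random step size, a drift, a martingale noise and a remainder.
2. The step sizes are shown to have an infinite sum and a finite sum of squares, the noise to have bounded conditional variance, and the remainder to vanish.
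3. A convergence lemma for noise recursions with random step sizes is quoted from Tsitsiklis (1994) and extended to restarted recursions.
4. The process is trapped between auxiliary recursions by an induction over periods, inside a second induction over shrinking radii.

In our proof, the telescoping identity (4) replaces the first two stages. It weights each period by its realised total credit, so that the weights add up exactly and there is no remainder. The noise enters as an unweighted sum of bounded terms, so the variance computation of Appendix B replaces the third stage. The inequality $L\le\beta L$ replaces the fourth.

## 4 Conclusion

In this paper, we have derived the convergence theorem for reinforcement learning with foregone payoffs from one identity and an elementary strong law. The proof also shows why the theorem holds: accumulating payoffs averages the past values of $G$, and an average is no farther from $p^*$ than the farthest of its terms. Funai (2019) deduces convergence to Nash equilibria and to regular quantal response equilibria from Theorem 1 by deterministic arguments, so those applications do not require stochastic approximation either.

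## Appendix A The proof of Theorem 1.

Fix a player $i$ and an action $s_i$. Denote the player's total weight and total credit in period $n$ by
$$
W_n:=\sum_{t_i}w_{n,i,t_i},\qquad R_n:=\sum_{t_i}\pi_{n,i,t_i}=W_{n+1}-W_n .
$$
We have $c\le R_n\le K$, where $c:=\min_s\pi_i(s)>0$ and $K:=|S_i|\max_s\pi_i(s)$. In particular, $W_n\ge cn$. Let
$$
\xi_n:=\pi_{n,i,s_i}-R_n\,G_{i,s_i}(p_n),\qquad M_n:=\sum_{m=0}^{n-1}\xi_m .
$$
Then $\xi_n$ is $\mathcal F_{n+1}$-measurable, and $|\xi_n|\le K$ because it is a difference of two numbers in $[0,K]$. Since $p_n$ is $\mathcal F_n$-measurable, (1) and the definition of $G$ give
$$
\mathbb E[\xi_n\mid\mathcal F_n]=F_{i,s_i}(p_n)-G_{i,s_i}(p_n)\sum_{t_i}F_{i,t_i}(p_n)=0 .
$$
By the strong law (Lemma 1 in Appendix B) and $W_n\ge cn$, almost surely
$$
M_n/W_n\to0 .
\tag{3}
$$
From now on, fix a sample path on which (3) holds for each of the finitely many pairs $(i,s_i)$.

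From period $m$ to period $m+1$, the quantity $W_m(p_{m,i,s_i}-p^*_{i,s_i})=w_{m,i,s_i}-W_m\,p^*_{i,s_i}$ changes by
$$
\pi_{m,i,s_i}-R_m\,p^*_{i,s_i}=R_m\big(G_{i,s_i}(p_m)-p^*_{i,s_i}\big)+\xi_m .
$$
Therefore, for $n>k$,
$$
W_n(p_{n,i,s_i}-p^*_{i,s_i})
=W_k(p_{k,i,s_i}-p^*_{i,s_i})
+\sum_{m=k}^{n-1}R_m\big(G_{i,s_i}(p_m)-p^*_{i,s_i}\big)+M_n-M_k .
\tag{4}
$$

Let $e_k:=\sup_{m\ge k}\|p_m-p^*\|_\infty\le1$, which decreases to $L:=\limsup_n\|p_n-p^*\|_\infty$. By (2), the factor multiplying $R_m$ in (4) is at most $\beta e_k$ in absolute value. The $R_m$ in the sum are positive and add up to $W_n-W_k\le W_n$. Dividing by $W_n$, we obtain
$$
|p_{n,i,s_i}-p^*_{i,s_i}|\le\beta e_k+\frac{W_k+|M_n-M_k|}{W_n}.
\tag{5}
$$
For fixed $k$, the fraction tends to zero as $n\to\infty$, by (3) and $W_n\to\infty$. This holds for every pair $(i,s_i)$, so $L\le\beta e_k$. Letting $k\to\infty$ gives $L\le\beta L$, and hence $L=0$. □

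## Appendix B The strong law for bounded martingale differences

The following lemma is classical. We include the usual proof along the squares, which is due to Rajchman (see Chung, 2001, Section 5.1).

**Lemma 1.** *Let $K$ be a constant. For each $n\ge0$, let $\xi_n$ be $\mathcal F_{n+1}$-measurable, with $|\xi_n|\le K$ and $\mathbb E[\xi_n\mid\mathcal F_n]=0$. Then $M_n:=\sum_{m=0}^{n-1}\xi_m$ satisfies $M_n/n\to0$ almost surely.*

*Proof.* For $l<m$, conditioning on $\mathcal F_m$ gives $\mathbb E[\xi_l\xi_m]=0$. Thus $\mathbb E[M_n^2]\le K^2n$, and
$$
\mathbb E\sum_{j\ge1}\Big(\frac{M_{j^2}}{j^2}\Big)^2\le\sum_{j\ge1}\frac{K^2}{j^2}<\infty .
$$
The series on the left is therefore finite almost surely, so $M_{j^2}/j^2\to0$ almost surely. If $j^2\le n<(j+1)^2$, then $n-j^2\le2j$, and so $|M_n|/n\le|M_{j^2}|/j^2+2K/j\to0$. □
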